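# Indivisible Link Installation in the Plane: A Scheme with Small Overload, and the Ratio 3/2 + ε for Small Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Euclidean case of the single-sink link-installation problem of Salman, Cheriyan, Ravi and Subramanian. An instance has

(1) a sink and $n$ sources in the plane, each source with an integer demand, and

(2) any number of cable types, each with a capacity and a cost per unit length.

Cables may be laid between arbitrary points, and each demand must reach the sink along one path. Salman et al. obtained the ratio $O(\log(D/u_1))$, where $D$ is the total demand and $u_1$ is the smallest capacity. To our knowledge, the best ratio published for a polynomial-time algorithm is $40.82$.

For every fixed $\varepsilon>0$ we give two randomized polynomial-time algorithms. The first works on every instance. Its expected cost is at most $1+\varepsilon$ times the optimum, but it may exceed the installed capacities by a factor $1+\varepsilon$. The second requires every demand to be at most $u_1/7$. It respects the capacities and has expected ratio $3/2+\varepsilon$. We also prove that, when capacities must be respected, the ratio $3/2-\varepsilon$ is NP-hard to achieve even for one cable type and such small demands. Thus, unless NP = RP, the overload in the first result cannot be removed and the constant $3/2$ in the second is optimal.

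**Keywords:** Buy-at-bulk network design, unsplittable flow, approximation schemes

**AMS Subject Classification:** 68W25, 68Q17, 90B10

## 1 Introduction

### 1.1 The problem

A carrier has to connect its radio towers to one switching office. It can lay a thin cable, or a thick one with ten times the capacity at three times the price. It may put several cables side by side and place junctions wherever it likes. The traffic of a tower cannot be divided among different routes. How cheaply can all towers be served?

Salman, Cheriyan, Ravi and Subramanian [SCRS 01, Theorem 4.1] approximate this problem within $O(\min\{\log(D/u_1),\log(\ell_{\max}/\ell_{\min})\})$, where $\ell_{\max}$ and $\ell_{\min}$ are the largest and smallest distances between input points.

The single-path requirement is usually met by replacing the staircase of cable costs with a concave function and routing on a tree. This step can lose a factor 2, however well the concave problem is solved. We ask how much of that loss is necessary.

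### 1.2 Our results

Our main result is Theorem 4.1. For fixed $\varepsilon$, its algorithms run in time polynomial in the binary length of the input, for any number of cable types. As in the Euclidean algorithm of [SCRS 01], junctions may be placed anywhere in the plane. The optimum has the same freedom and must respect the capacities.

| Demands | Load allowed on an edge | Expected cost / optimum |
|---|---|---|
| arbitrary | $(1+\varepsilon)\times$ capacity | $1+\varepsilon$ |
| at most $u_1/7$ | capacity | $3/2+\varepsilon$ |
| arbitrary | capacity | $2+\varepsilon$ |

The third line follows from the first by doubling the cables. Without overload, the ratio $3/2-\varepsilon$ is NP-hard to achieve, even when all demands are at most an arbitrarily small fixed fraction of $u_1$ (Theorem 2.1). This determines the approximation threshold for small demands. For arbitrary demands without overload, we do not close the gap between $3/2$ and $2$.

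Two of the structural results hold in every metric. If demands are at most $u_1/7$, a solution that divides demands can be made indivisible at $3/2$ times its cost (Theorem 3.2). For arbitrary demands, an instance reduces, with loss $1+O(\varepsilon)$, to instances whose number of cable types depends only on $\varepsilon$ (Theorem 3.6).

### 1.3 Previous work

For general metrics, Awerbuch and Azar [AA 97] gave a polylogarithmic ratio, and Guha, Meyerson and Munagala [GMM 01] gave the first constant. After several improvements, including [GKR 03], Grandoni and Rothvoß [GR 10] reached $20.41$ for divisible demands and $40.82$ for indivisible ones.

Czumaj et al. [CCG+11] gave quasi-polynomial-time approximation schemes for basic geometric variants with polynomially bounded total demand. Adamaszek, Czumaj, Lingas and Wojtaszczyk [ACLW 11] treated one cable type and divisible, polynomially bounded demands in the plane. They obtained a polynomial-time scheme for a single sink when the capacity is not too large. They also bounded the number of Steiner vertices, as we must do for our model in Lemma 3.3.

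The earlier results closest in form to ours are those of Nematollahi and Vaz [NV 26], for a facility-location version on trees in which each demand must be packed into a single cable. They prove hardness $3/2-\varepsilon$. For a constant number of cable types they obtain optimal cost with overload $1+\varepsilon$, and hence a 2-approximation. In our model the cables on an edge pool their capacity, so the hardness proof has to keep cables apart geometrically.

We borrow several techniques. The random dissection and the bottom-up charging in Section 4.2 are Arora's [Aro 98]. Describing $m$ portals with $O(m)$ bits is an idea of Arora, Raghavan and Rao [ARR 98], who applied it to distances. The rings in Lemma 4.2 follow [ACL 10]. Geometrically separated cables, random aggregation and rent-or-buy accounting, used in Section 3.3, come from [GMM 01, GKR 03, GP 12]. The potential in Lemma 3.3 is akin to Glimm's interaction functional [Gli 65] and Serre's collision estimates [Ser 21].

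## 2 Preliminaries

### 2.1 Formalizing the problem

The *terminals* are a sink $t$ and $n\ge2$ sources, at rational points of the plane. Source $s$ has a positive integer demand $d_s$. We write $d(X)$ for the demand of a set $X$, $D$ for the total demand, and $d_{\max}$ for the largest demand. The cable types have positive integer capacities $u_1\le\dots\le u_q$ and costs $c_1\le\dots\le c_q$. Let $f(x)$ be the least cost of a multiset of cables of total capacity at least $x$. The function $f$ is nondecreasing and subadditive, and $f(0)=0$.

A *network* is a finite undirected multigraph whose vertices are placed in the plane and include the terminals. The other vertices are *Steiner vertices*. Edge $e$ has Euclidean length $\ell_e$. Vertices at the same point may be identified.

A *routing* $R$ consists of a network and one path from each source to $t$. The *load* $x_e$ is the total demand of the paths through $e$. For a function $\varphi$ we put
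$$\varphi(R)=\sum_e \ell_e\,\varphi(x_e),\qquad\text{and}\qquad \mathrm{OPT}=\inf_R f(R).$$
A *solution* is a routing with cables installed on its edges. It has *overload* $\kappa$ if each load is at most $\kappa$ times the installed capacity, and it is *feasible* if it has overload 1. When a construction produces walks, we shorten them to paths, which raises no load.

A *flow* assigns a signed number $y_e$ to each edge, relative to a fixed orientation. It *ships* the demands if the net outflow at each vertex other than $t$ equals the demand located there.

We assume that $1/\varepsilon\ge8$ is an integer. We prove bounds with error $O(\varepsilon)$, with absolute constants, and rescale $\varepsilon$ at the end. Polynomial bounds may depend on $\varepsilon$.

### 2.2 Hardness of the problem

**Theorem 2.1** *For all fixed $\delta,\varepsilon>0$, it is NP-hard to find a feasible solution of cost at most $(3/2-\varepsilon)\mathrm{OPT}$, even with one cable type and $d_{\max}\le\delta u_1$.*

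**Proof:** We reduce from PARTITION, with positive integers $a_i$ of sum $2S$. Adding $2\lceil1/\delta\rceil$ numbers equal to $3S$ does not change the answer, since an equal split must divide the new numbers evenly. So we may assume that $a_i\le\delta S$ for all $i$.

Let $m$ be a large integer constant. The only cable has cost 1 and capacity $u=m^2S+m^2-1$. Put $t$ at the origin. Put *main* sources of demands $m^2a_i$ at distinct points of the segment $\{1\}\times[-1/m,1/m]$. Put unit sources at the points $(k/m^2,\pm1/m)$ for $1\le k<m^2$.

Suppose an equal split exists. Use two cables. Each traverses the vertical segment to collect one half, follows one row of unit sources, and then goes to $t$. The cost is at most $2+6/m$.

Suppose no equal split exists. Consider a feasible solution of cost at most 3 with no unused edges; its total length is at most 3. Take a vertical line with abscissa $\xi\in(0,1)$ that contains no vertex. At least two cables cross it, because $2m^2S>u$. If exactly two cross it and they lie on different edges, the numbers $a_i$ are covered by two sets of sum at most $S$ each, which is impossible. Hence either at least three cables cross, or only one edge does. Call $\xi$ *narrow* in the latter case.

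Let $\xi<k/m^2<\xi'$ with $\xi$ and $\xi'$ narrow. The part of the network between the two lines is connected: each of its points is joined within the slab to one of the two crossing points, and the path of a main source joins those two. This part contains $(k/m^2,\pm1/m)$, so its length is at least $2/m$.

It follows that at most $3m/2+1\le2m$ of the intervals $(k/m^2,(k+1)/m^2)$ contain a narrow value. The narrow values thus have measure at most $2/m$. Integrating over $\xi$ shows that the cost is at least $3(1-2/m)$. The ratio of the two bounds tends to $3/2$ as $m$ grows. □

### 2.3 Known tools

**Fact 2.2 ([DGG 99])** *Given a flow $y$ that ships the demands, one can find in polynomial time a routing with $x_e\le|y_e|+d_{\max}$ that uses only edges with $y_e\ne0$.*

**Fact 2.3 ([Sey 81]; algorithm in [You 83])** *In any multigraph one can find in polynomial time an integer circulation $g$ with $1\le|g_e|\le5$ on every edge that is not a bridge.*

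**Fact 2.4 ([GB 93])** *Let $Z$ be a set of vertices. If nonnegative edge values $z_e$ sum to at least 1 on every cut that separates two vertices of $Z$, then a minimum spanning tree of the points $Z$ has length at most $2\sum_e\ell_ez_e$.*

**Fact 2.5** *If all net outflows of a flow $y$ are multiples of $a$, one can sample in polynomial time a flow $y'$ with the same net outflows such that $\mathbf E\,y'=y$ and each $y'_e$ is $a\lfloor y_e/a\rfloor$ or $a\lceil y_e/a\rceil$.*

The last fact is standard. The edges whose values are not multiples of $a$ contain a cycle. Push flow around it until some value becomes a multiple of $a$, choosing the direction at random so that the expected change is zero, and repeat.

## 3 Structure of solutions

### 3.1 Making demands indivisible

Rounding a flow by Fact 2.2 might overload every edge. We therefore first perturb the flow by a nowhere-zero circulation. Each edge on a cycle gains room under one of the two signs of the perturbation.

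**Lemma 3.1** *Let $y$ ship the demands in a network with capacities $b_e\ge7d_{\max}$. Suppose that $|y_e|\le b_e$ on bridges and $|y_e|\le b_e+d_{\max}/6$ on all other edges. One can find in polynomial time two routings with loads at most $2b_e$, such that each edge has load at most $b_e$ in at least one of them.*

**Proof:** Write $d=d_{\max}$ and take $g$ from Fact 2.3. Apply Fact 2.2 to the two flows $y\pm\frac76d\,g$.

A bridge carries, in any routing, exactly the demand that it separates from $t$. This equals $|y_e|\le b_e$.

On any other edge, both loads are at most $b_e+\frac16d+\frac{35}6d+d\le2b_e$. Choose the sign for which the perturbation opposes $y_e$, or either sign if $y_e=0$. The perturbed value then has absolute value at most $\max\{|y_e|-\frac76d,\ \frac{35}6d\}\le b_e-d$. So the load is at most $b_e$. □

In each of the two routings, double the cables on the overloaded edges. No edge is doubled in both, so one of the two results costs at most $3/2$ times as much as the original cables. This proves the following.

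**Theorem 3.2** *Let $d_{\max}\le u_1/7$. In any graph with edge lengths, a cable installation that supports a flow shipping the demands can be turned, in polynomial time, into a feasible indivisible solution of at most $3/2$ times its cost.*

The constant is best possible, since the no-instances of Theorem 2.1 have divisible solutions of cost $2+6/m$.

### 3.2 Near-optimal routings have few edges

**Lemma 3.3** *Let $\Phi=f(D)/\min_sf(d_s)$. Some routing of cost at most $(1+\varepsilon)^2\mathrm{OPT}$ has $O(n^5\Phi^3/\varepsilon)$ edges and lies in the convex hull of the terminals.*

**Proof:** Scale costs so that $\min_sf(d_s)=1$. Let $f^+(x)=f(x)+\varepsilon$ for $x>0$ and $f^+(0)=0$, and put $W=f^+(D)\le2\Phi$. Take a routing of $f$-cost at most $(1+\varepsilon)\mathrm{OPT}$, and let $r$ be the cycle rank of its network.

Among routings of cycle rank at most $r$, choose one of least $f^+$-cost and, subject to that, with fewest edges. The minimum exists. Indeed, after deleting unused edges and suppressing Steiner vertices of degree two, there are finitely many combinatorial types, and projecting the vertices onto the convex hull lengthens no edge.

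We may take the chosen routing inside the hull. Its cost is at most $(1+\varepsilon)^2\mathrm{OPT}$. It has no edge of length zero, all its degrees are at most $2n$, and its Steiner vertices have degree at least 3. Put $w_e=f^+(x_e)\in[1,W]$.

*Angles.* Suppose edges $e,e'$ meet at $v$ at angle $\theta$. Subdivide $e$ at a small distance $\delta$ from $v$, and attach $e'$ to the new vertex instead of $v$. The cycle rank is unchanged. The shared piece has weight at most $w_e+w_{e'}-\varepsilon$, and the new length of $e'$ is at most $\ell_{e'}-\delta+\delta\theta$. So the cost changes by at most $\delta(W\theta-\varepsilon)$. By minimality, $\theta\ge\varepsilon/W$.

*Balance.* At a Steiner vertex, the outward unit vectors of the edges, weighted by $w_e$, sum to zero, because the position of the vertex is optimal. At each terminal, add a ray of weight at most $2nW$ that makes the same true there. The rays have total weight at most $G=2n(n+1)W$.

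*Sweep.* Rotate the plane by a uniformly random angle. For each edge or ray $e$, let $a_e$ be the vector of length $w_e$ that points rightwards along it. For a vertical line with abscissa $\xi$, define
$$Q(\xi)=\sum_{e\text{ below }e'}\det(a_e,a_{e'}),$$
where the sum is over pairs that cross the line. Overlapping pairs contribute zero.

The value of $Q$ changes only when the line passes a vertex or a crossing point $P$. By balance, the vectors touching $P$ from the left have the same sum as those touching it from the right. So their total contribution with edges not through $P$ is unchanged. A pair touching $P$ from the left contributed $-|\det(a_e,a_{e'})|$, and a pair touching it from the right now contributes $+|\det(a_e,a_{e'})|$. Thus $Q$ increases by the sum of these absolute values. Far to the left and right only rays cross the line, so the total increase is at most $G^2$.

Each Steiner vertex has two edges at an angle $\theta\in[\varepsilon/W,2\pi/3]$. With probability at least $1/3$ they lie on the same side of the vertical line through it. They then add at least $\sin\theta\ge\varepsilon/(2W)$ to the increase. Hence there are at most $6WG^2/\varepsilon$ Steiner vertices, and the degree bound gives the lemma. □

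### 3.3 Reduction to few cable types

A *catalog* is a list of cables with capacities $U_j$ and weights $w_j$. Its *price* is
$$p(x)=\min_jw_j\lceil x/U_j\rceil .$$
A solution *over* a catalog installs copies of a single cable on each edge, and pays the weight of each copy per unit length.

**Lemma 3.4** *One can compute in polynomial time a catalog with increasing $U_j$ and $w_j$, in which cable $j$ is a nonempty bundle of original cables of capacity $U_j$ and cost at most $w_j$, with the following properties.*

1. *$f(x)\le p(x)\le(1+\varepsilon)^3f(x)$ for $0\le x\le D$.*
2. *The rates $\lambda_j=w_j/U_j$ satisfy $\lambda_k\le2\lambda_j$ for $k>j$.*
3. *For some integer $L_0=L_0(\varepsilon)$, if $k\ge j+L_0$ then $w_k\ge16w_j$ and $\lambda_k\le\lambda_j/16$.*

**Proof:** The knapsack approximation scheme [GL 79] (see also [SCRS 01, Section 5.2]) finds, for any $x$, a bundle of capacity at least $x$ and cost at most $(1+\varepsilon)f(x)$.

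Consider the budgets $W=c_1(1+\varepsilon)^k\le(1+\varepsilon)c_1D$, for $k\ge0$. For each of them, binary search finds an integer $x\le D$ whose bundle costs at most $(1+\varepsilon)W$, while either $x=D$ or the bundle for $x+1$ costs more than this. That bundle covers every $z\le D$ with $f(z)\le W$. Give it weight $(1+\varepsilon)W$. Now every $z\in(0,D]$ is covered by one bundle of weight at most $(1+\varepsilon)^2f(z)$.

Scan the bundles by increasing weight. Discard $k$ if some bundle $j$ already kept has $w_j\lceil U_k/U_j\rceil\le(1+\varepsilon)w_k$. Property 1 follows.

For kept bundles $j<k$ the reverse inequality holds. It gives $U_k>U_j$, then $\lambda_k\le2\lambda_j$, and also $\lambda_j>(1+\varepsilon-w_j/w_k)\lambda_k$. Since $w_j/w_k\le(1+\varepsilon)^{j-k}$, the rate drops by a factor $1+\varepsilon/2$ whenever $k-j\ge\log_{1+\varepsilon}(2/\varepsilon)$. Property 3 follows. □

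Let $L=L_0/\varepsilon$. Mark the bundles whose indices lie in a uniformly random residue class modulo $L$. Let the marked bundles have capacities $A_1<\dots<A_z$ and weights $\omega_1,\dots,\omega_z$. Put $A_0=0$, $A_{z+1}=\infty$, and
$$h_i(x)=\omega_i\min\{1,x/A_i\}\quad(1\le i\le z),\qquad h_0=h_{z+1}=0.$$
By Lemma 3.4 and two geometric sums, $\sum_aw_a\min\{1,U_j/U_a\}\le4L_0w_j$ for every $j$. Hence
$$\mathbf E\sum_ih_i(U_j)\le4\varepsilon w_j.\tag{1}$$

For $0\le i\le z$ we define an instance $I_i$. Its sources are those of demand at most $A_{i+1}$. Its catalog has at most $L+2$ cables:

- each bundle $j$ with $A_i<U_j\le A_{i+1}$, with *base cost* $w_j$;
- if $i\ge1$, a *rented* cable of capacity 1 and base cost 0;
- if $i<z$, a *bought* cable of capacity $D+A_{i+1}$ and base cost 0.

The weight of a cable of capacity $U$ is its base cost plus the *surcharge* $32\,(h_i(U)+h_{i+1}(U))$. Let $p_i$ be the price of this catalog. In $p_i(R)$ we count only the paths of the sources of $I_i$.

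The surcharges will pay for joining the solutions of these instances by means of the next lemma.

**Lemma 3.5** *Let $A>0$ and $\rho(x)=\min\{1,x/A\}$. Let $R$ route a set of sources, where those of demand at most $A$, called light, may be divided among several paths. Let $M$ be an undivided routing of the light sources. One can sample in polynomial time an undivided routing $M'$ of the whole set such that, for every nondecreasing subadditive $\varphi$ with $\varphi(0)=0$,*
$$\mathbf E\,\varphi(M')\le\sum_{e\in M:\,x_e<A}\ell_e\varphi(x_e)+\sum_{e\in R:\,x_e\ge A}\ell_e\varphi(x_e)+\varphi(A)\bigl(6\rho(M)+2\rho(R)\bigr).$$
*The routing $M'$ uses only vertices of $M$ and $R$.*

**Proof:** Let $Z$ consist of $t$ and the ends of the edges of $M$ with load at least $A$. Every cut that separates two vertices of $Z$ carries load at least $A$ in $M$. By Fact 2.4, a minimum spanning tree $T$ of $Z$ has length at most $2\rho(M)$.

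Let each light source follow its path in $M$ until it first reaches $Z$, at a vertex that we call its *stop*. These prefixes use only edges of load below $A$, and the first sum pays for them.

Add a straight *return edge* from each stop to its source. Define a flow $y$ by sending each light demand from its stop along its return edge and then as in $R$. Let $\tau$ be the flow on $T$ with the same net outflows. Round the circulation $y-\tau$ to multiples of $A$ by Fact 2.5, and add $\tau$ back. The result ships the light demands from their stops. Apply Fact 2.2 to it and append the resulting paths to the prefixes. The other sources keep their paths in $R$.

The loads on the edges other than the prefix edges are as follows.

- An edge of $T$ has load at most $2A$.
- The return edge of $s$ has load at most $2A$ and is used with probability at most $d_s/A$. The sum over all return edges of length times $d_s/A$ is at most $\rho(M)$.
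- An edge of $R$ with $x_e<A$ carries only light sources. Its new load is at most $2A$, and it is used with probability at most $x_e/A$.
- An edge of $R$ with $x_e\ge A$ has new load at most $x_e+2A$.

Summing and using subadditivity gives the bound. □

**Theorem 3.6** *(i) For every routing $R$, $\ \mathbf E\sum_ip_i(R)\le(1+256\varepsilon)\,p(R)$.*

*(ii) Let $1\le\kappa\le2$. Suppose that for each $i$ we have a solution $R_i$ of $I_i$ over its catalog, with overload $\kappa$, in which demands at most $A_i$ may be divided. Then one can sample in polynomial time an indivisible solution of the original instance with overload $\kappa$ and expected cost at most $(1+\varepsilon)^3\sum_i\mathrm{cost}(R_i)$.*

**Proof:** (i) Suppose $p(x_e)$ is attained by $\nu$ copies of bundle $j$, and this bundle belongs to the catalog of $I_{i_0}$. In $I_{i_0}$ use the same copies. In $I_i$ use $\nu U_j$ rented cables if $i>i_0$, and one bought cable if $i<i_0$. In every case the surcharge in $I_i$ is at most $32\nu(h_i(U_j)+h_{i+1}(U_j))$. Sum over $i$ and apply (1).

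(ii) Write $\mathrm{cost}(R_i)=\alpha_i+32\gamma_i$, where $\alpha_i$ is the total base cost. Since $\kappa\le2$ and the functions $h_i$ are subadditive,
$$h_i(R_i)+h_{i+1}(R_i)\le2\gamma_i.\tag{2}$$
Let $f_i(x)=f(\min\{x,A_{i+1}\}/\kappa)$, which is nondecreasing and subadditive. We claim that
$$\sum_{e\in R_i:\,x_e\ge A_i}\ell_ef_i(x_e)\le\alpha_i+4\gamma_i.\tag{3}$$
On an edge with bundles, $f_i(x_e)$ is at most their base cost. On an edge with bought cables, $f_i(x_e)\le\omega_{i+1}=h_{i+1}(D+A_{i+1})$. On an edge with $\nu\ge x_e/2$ rented cables and $x_e\ge A_i$, we have $f_i(x_e)\le\omega_i\lceil x_e/A_i\rceil\le4\nu h_i(1)$. This proves (3).

Let $M_0=R_0$. Obtain $M_i$ from Lemma 3.5 with $A=A_i$, $M=M_{i-1}$ and $R=R_i$. Put $H_i=\mathbf E\,h_{i+1}(M_i)$.

By Lemma 3.4, $h_{i+1}\le h_i/16$ on $[0,A_i]$. Taking $\varphi=h_{i+1}$ and using (2) gives
$$H_i\le\tfrac7{16}H_{i-1}+h_{i+1}(R_i)+\tfrac18h_i(R_i)\le\tfrac12H_{i-1}+2\gamma_i .$$
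Since also $H_0\le2\gamma_0$, we get $\sum_iH_i\le4\sum_i\gamma_i$.

Now take $\varphi=f_i$. It agrees with $f_{i-1}$ below $A_i$, and $f_i(A_i)\le\omega_i$. By (2) and (3),
$$\mathbf E f_i(M_i)\le\mathbf E f_{i-1}(M_{i-1})+\alpha_i+8\gamma_i+6H_{i-1}.$$
Also $f_0(M_0)\le\alpha_0+4\gamma_0$. Summing gives $\mathbf E f_z(M_z)\le\sum_i(\alpha_i+32\gamma_i)$.

The routing $M_z$ serves all sources, and $f_z(x)=f(x/\kappa)$. On each of its edges, install the bundles that attain $p(x_e/\kappa)$. □

## 4 Euclidean case: the approximation algorithms

**Theorem 4.1** *For every fixed $\varepsilon>0$, there are randomized polynomial-time algorithms for the single-sink link-installation problem in the plane, with indivisible demands and any number of cable types, that find*

*(a) for every instance, a solution with overload $1+\varepsilon$ and expected cost at most $(1+\varepsilon)\mathrm{OPT}$, and hence a feasible solution of expected cost at most $(2+2\varepsilon)\mathrm{OPT}$;*

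*(b) for every instance with $d_{\max}\le u_1/7$, a feasible solution of expected cost at most $(3/2+\varepsilon)\mathrm{OPT}$.*

### 4.1 The algorithm

Both algorithms have four steps.

1. Split the sources into groups and move each group to a grid of polynomial size.
2. For each group, form the instances $I_i$ of Section 3.3.
3. Solve each $I_i$ by computing an integer flow with a bounded number of commodities (Section 4.2) and rounding it (Sections 4.3 and 4.4).
4. Join the solutions by Theorem 3.6.

Call an instance *$N$-rounded* if it has at most $N$ sources, its terminals lie in $\{0,\dots,N\}^2$, and no source is at $t$. A *reference routing* for it is a routing with at most $N$ edges and all vertices in $\{0,\dots,N\}^2$. Reference routings are used only in the analysis.

**Lemma 4.2** *There is a randomized polynomial-time procedure that connects some sources directly to $t$, partitions the rest into groups, and moves each of them along its own straight edge, all feasibly and at expected cost $O(\varepsilon)\mathrm{OPT}$. After translation and scaling, each group is $N$-rounded for some $N=n^{O(1)}$. The groups have reference routings whose expected total $f$-cost, in the original scale, is at most $(1+O(\varepsilon))\mathrm{OPT}$.*

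**Proof:** Let $r_s$ be the distance from $s$ to $t$. Take $p$ from Lemma 3.4, so that $f\le p\le2f$ on $[0,D]$. Put $\mu=\max_sp(d_s)r_s$. Then $\mu/2\le\mathrm{OPT}\le n\mu$. Connect directly every source with $p(d_s)r_s\le\varepsilon\mu/n$. The others satisfy
$$\varepsilon\mu/(2n)\le f(d_s)r_s\le\mu.\tag{4}$$
Let $\Lambda=4n^2/\varepsilon$. *Ring* $k$ consists of the sources with $\Lambda^{2k}\le r_s<\Lambda^{2k+2}$. Fix a routing of cost at most $\min\{(1+\varepsilon)\mathrm{OPT},n\mu\}$. By (4), the path of $s$ has length less than $\Lambda r_s$.

Consider any family of runs of consecutive rings, with at least one omitted ring between any two runs. For a run from ring $k$ to ring $k'$, cut each of its paths where it first comes within distance $\Lambda^{2k-1}$ of $t$. Finish the path with a private straight edge, at cost at most $\mu/\Lambda$. The retained parts lie at distances in $[\Lambda^{2k-1},\Lambda^{2k'+3})$ from $t$, and these annuli are disjoint for different runs. Hence the optima of the runs sum to at most $(1+2\varepsilon)\mathrm{OPT}$.

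Applying this to the even rings and to the odd rings shows that the optima of all single rings sum to at most $3\,\mathrm{OPT}$. Choose a random residue modulo $1/\varepsilon$. Make each ring with that residue a group, and make each run between such rings a group. The optima of the groups have expected sum at most $(1+5\varepsilon)\mathrm{OPT}$.

Within a group, $r_s$ varies by a factor $n^{O(1)}$, and by (4) so does $f(d_s)$. So we have explicit polynomial bounds $\bar\Phi$ on $\Phi$ and $E$ on the number of edges in Lemma 3.3. Move the sources, and all vertices of the routing given by that lemma, to the nearest points of a grid through $t$ with spacing $\varepsilon\min_sr_s/(\bar\Phi(E+n))$. The cost of moving the sources and the increase in the cost of the routing are both $O(\varepsilon)\min_sf(d_s)\min_sr_s$. This is $O(\varepsilon)$ times the optimum of the group. □

### 4.2 A dynamic program for vector flows

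A *vector flow* assigns an integer vector $y_e$ to each edge, so that each coordinate ships prescribed integer supplies to $t$. Its cost under a function $F$ is $F(y)=\sum_e\ell_eF(y_e)$. Parallel edges are charged separately, and $F$ need not be monotone or subadditive.

**Definition 4.3** *A nonnegative function $F$ on integer vectors of dimension at most $K$ is $K$-tame if $F(0)=0$, $F(-y)=F(y)$, and each coordinate $k$ has a catalog of at most $K$ cables, with integer capacities and price $\pi_k$, such that*
$$\pi_k(|y_k|)\le K\,F(y)\quad\text{and}\quad F(v\mathbf e_k)\le K\,\pi_k(|v|)$$
*for all vectors $y$ and integers $v$. Here $\mathbf e_k$ is the $k$th unit vector.*

Allowing real capacities changes $K$ only by a constant factor. Indeed, on integers $v\ge1$, the quantity $w\lceil v/U\rceil$ is within a factor 2 of $w\lceil v/\lceil U\rceil\rceil$ if $U\ge1$, and of $(w/U)v$ if $U<1$.

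**Proposition 4.4** *Fix $K$ and $\varepsilon$, and let $F$ be $K$-tame. Suppose the supplies can be shipped by a vector flow $y^*$ with at most $N$ edges, vertices in $\{0,\dots,N\}^2$, and entries of absolute value at most $N$. Without knowing $y^*$, one can find a vector flow of expected cost at most $(1+O(\varepsilon))F(y^*)$ using $N^{O(1)}$ operations and evaluations of $F$. The exponent depends on $K$ and $\varepsilon$.*

**Proof:** *Chords.* Tile the plane by unit squares centered at the integer points. The *nodes* of a square are its center and, on each side, the midpoints of $1/\varepsilon$ equal pieces. A *chord* joins two nodes of a square and belongs to that square.

Contract the edges of $y^*$ of length zero. An edge of length $\ell$ crosses at most $2\ell$ sides; perturb it slightly if it meets a corner. Moving each crossing to the nearest node of its side turns the edge into a path of chords of length $(1+O(\varepsilon))\ell$. Different edges use separate parallel copies of chords.

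*Dissection.* Let $B$ be the least power of two above $N$. Choose $a,b$ independently and uniformly from $\{0,\dots,B-1\}$. Take the square of side $2B$ with lower left corner $(-a-\frac12,-b-\frac12)$. Halve it recursively, vertically and horizontally in turn, down to unit squares. The cutting segments are the *separators*.

On a fixed line of the tiling that meets $[0,N]^2$, the separators are dyadic intervals of a common length. The dyadic intervals depend only on the shift along the line, and the common length depends only on the other shift. This length is at least $2^i$ with probability at most $2^{1-i}$, so its expectation is $O(\log N)$.

*Simple fluxes.* The *flux* of a separator $\sigma$ records, at each of its nodes, the net flow that passes from one side to the other. Put $r=\lceil K^4/\varepsilon\rceil$ and $m=r\log_2(2B)$. Cut $\sigma$ into $m$ equal pieces, and choose one node, a *portal*, in each piece that has a node.

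A *pattern* is an integer vector on the nodes of $\sigma$ of one of two kinds:

- a vector supported on a single node;
- an integer multiple of an integer vector that is supported on the portals and has $\ell_1$-norm at most $2m$.

Its entries must be at most $N'$ in absolute value, where $N'$ is a sufficiently large polynomial in $N$. A flux is *simple* if each coordinate is a sum of at most $2Kr+2$ patterns. There are $N^{O(1)}2^{O(m)}=N^{O(1)}$ patterns, and hence $N^{O(1)}$ simple fluxes. We show that all fluxes can be made simple at small expected cost.

*Wires.* For each edge $e$ and coordinate $k$ of $y^*$, choose a cable $(U,w)$ that attains $\pi_k(|y^*_{e,k}|)$. For accounting purposes, split this coordinate into $\lceil|y^*_{e,k}|/U\rceil$ integer amounts, called *wires*, each of absolute value at most $U$.

Fix one of the at most $K^2$ pairs of a coordinate and a cable. We may assume $U\le N$. If the wires of this pair cross sides $X$ times in total, then
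$$wX\le2K\,F(y^*).\tag{5}$$

Within the flux of $\sigma$, we can transfer an amount $v$ in this coordinate between two nodes at distance $\delta$, at cost at most
$$4Kw\lceil|v|/U\rceil\,\delta.\tag{6}$$
To do so, add a cycle of new chords that runs along $\sigma$ on one side and returns on the other. It passes between adjacent squares through the node of their common side that is nearest to $\sigma$, so its length is at most $4\delta$. Each such node is the first or last node of a separator created after $\sigma$. Thus other separators are affected only at their two end nodes.

*Blocks.* On each line, begin with the wire crossings as *objects*, and process the dyadic intervals by increasing length. If an interval $I$ contains more than $r$ objects, replace them by one object, the *block* $I$. Each replacement lowers the number of objects by at least $r$, so at most $X/r$ blocks are created in all.

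The objects *of* a separator $\sigma$ are the at most $r$ objects that it contains just after it is processed. An object that is a single crossing is already a pattern. Consider an object that is a block $I$ containing $n_I$ crossings, and put $\beta=U\lceil n_I/m\rceil$.

First transfer each crossing to the portal of its piece, a distance of at most $|\sigma|/m$. Then scan the portals just used in order, and transfer the remainder modulo $\beta$ at each one to the next. At the last portal, keep the remainder as a pattern of the first kind.

What is left is $\beta$ times an integer vector. The scan changed each entry by less than $\beta$, so this vector has $\ell_1$-norm at most $n_IU/\beta+m\le2m$. It therefore gives a pattern of the second kind. By (6), the cost for this block is at most
$$4Kw\Bigl(n_I\frac{|\sigma|}m+\Bigl\lceil\frac{n_I}m\Bigr\rceil\Bigl(|I|+\frac{2|\sigma|}m\Bigr)\Bigr)\le4Kw\Bigl(|I|+4n_I\frac{|\sigma|}m\Bigr).$$

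Do this for all pairs and all separators, always starting from the crossings of the original wires. Every flux is then simple, since two further patterns absorb all changes at the end nodes. The number of added chords and all amounts are polynomial in $N$.

Given the shift along its line, a block $I$ is an object of a separator with probability at most $2/|I|$. So the expected cost for one pair is $O(KwX(1/r+(\log N)/m))=O(KwX/r)$. By (5), the total over all pairs is $O(K^4/r)F(y^*)=O(\varepsilon)F(y^*)$.

*The table.* Each side of a rectangle of the dissection lies in one separator or on the outer boundary, where the flux is zero. For each rectangle and each choice of restrictions of simple fluxes to its four sides, we store the least cost of a flow inside it that meets these fluxes and the supplies and has simple fluxes on all inner separators. An entry is computed by trying every simple flux on the separator of the rectangle.

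A unit square has $O(\varepsilon^{-2})$ chords, so there we can enumerate the total vector on every chord, with entries in $[-N',N']$. The cheapest way to realize a given total by parallel copies is a shortest path among such vectors, where a step $y$ costs $F(y)$.

The table has polynomial size. For $N'$ large enough, the modified $y^*$ is one of the flows considered. □

### 4.3 Few cable types and arbitrary demands

Demands close to a capacity will be routed as whole items. All other demands are merged into a few divisible commodities and rounded afterwards.

**Lemma 4.5** *Fix $K$. Consider an $N$-rounded instance with a reference routing $R^*$ and a catalog of at most $K$ cables with price $p$. In time polynomial in $N$ and the input length, one can find a solution over the catalog with overload $(1+\varepsilon)^2+3\varepsilon$ and expected cost at most $(1+O(\varepsilon))p(R^*)$.*

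**Proof:** Let $P=\max_sp(d_s)$. Every source is at distance at least 1 from $t$, so $P\le p(R^*)$. Connect directly all sources with $p(d_s)\le\varepsilon P/(2nN)$, at total cost at most $\varepsilon P$.

*Sizes.* For each remaining source, take the largest of $d_s$ and the numbers $\varepsilon U_k/n$ with $w_k\le p(d_s)$. Round it up to the form $a2^b$, with integers $b$ and $1/\varepsilon\le a<2/\varepsilon$. Call the result the *size* of $s$.

Put $\kappa_0=(1+\varepsilon)^2$. If a nonempty set of sources has demand $x$ and total size $\hat x$, then
$$p(\hat x/\kappa_0)\le p(x).\tag{7}$$
Indeed, let $U_k$ be the largest capacity with $w_k\le p(x)$. Then $\hat x\le(1+\varepsilon)(x+\varepsilon U_k)\le\kappa_0\max\{x,U_k\}$, and $p(U_k)\le w_k\le p(x)$.

The sizes lie in at most $2K$ intervals, each with endpoint ratio $N^{O(1)}$. To see this, note that before rounding a size is either one of the numbers $\varepsilon U_k/n$ or $d_s$ itself. In the second case, the cable $k$ that attains $p(d_s)$ has $d_s\ge\varepsilon U_k/n$. Then $p(d_s)$ is within a factor $1+n/\varepsilon$ of $w_kd_s/U_k$, so $d_s$ is within a factor $N^{O(1)}$ of $PU_k/w_k$.

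*Classes.* A size is *critical* if it lies in $(\varepsilon^2U_j,U_j/\varepsilon)$ for some $j$. Each critical size forms a class, whose *unit* is that size. Assign each other size to one of the intervals containing it, and group these sizes by their interval and by which capacities they exceed. The unit of such a class is $2^b$, for the least exponent $b$ in it. The number of classes depends only on $K$ and $\varepsilon$. Every size is an integer multiple of its unit, with multiplier $N^{O(1)}$.

A class is *high* for cable $j$ if its sizes are at least $U_j/\varepsilon$, and *low* otherwise. Use one coordinate per class, measured in its unit. For a vector $y$, let $\mathrm{lo}_j(y)$ and $\mathrm{hi}_j(y)$ be the sums of $|y_k|$ times the unit of $k$, over the low and the high classes respectively. Define
$$F(y)=\min_jw_j\left(\Bigl\lceil\frac{\mathrm{lo}_j(y)}{\kappa_0U_j}\Bigr\rceil+\frac{\mathrm{hi}_j(y)}{\kappa_0U_j}\right).$$
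This function is nondecreasing in each $|y_k|$, and on each axis it is the price of a catalog of at most $K$ cables. So it is tame, with a constant depending only on $K$ and $\varepsilon$.

Send the sizes along $R^*$. On an edge of load $x$, let $\nu$ copies of cable $j$ attain $p(\hat x/\kappa_0)$. If no source that is high for $j$ uses the edge, its $F$-value is at most $w_j\nu$. Otherwise its $F$-value is at most $w_j(\nu+1)$, and $\nu\ge1/(\varepsilon\kappa_0)$. By (7), this vector flow costs at most $(1+O(\varepsilon))p(R^*)$. Proposition 4.4, with $N$ replaced by a polynomial in $N$, returns a vector flow $y$ of expected cost at most $(1+O(\varepsilon))p(R^*)$.

*Rounding.* The flow of a critical class already consists of whole sources. Decompose the flow of every other class into paths, discard cycles, and collect the paths into one flow for each size. Round each of these flows to multiples of its size by Fact 2.5. This preserves the expected absolute value on each edge. Now decompose all the flows into one path per source.

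Consider an edge $e$, and let $j$ attain $F(y_e)$. For the low classes, install $\nu=\lceil\mathrm{lo}_j(y_e)/(\kappa_0U_j)\rceil$ copies of $j$. If $\nu=0$, no low source uses $e$. Otherwise, rounding added at most the sum of the distinct low sizes that are not critical. These are at most $\varepsilon^2U_j$, and an interval $[x,2x)$ contains at most $1/\varepsilon$ sizes, so their sum is at most $3\varepsilon U_j$. The low load is therefore at most $(\kappa_0+3\varepsilon)\nu U_j$.

Let $Y$ be the total size of the high sources on $e$. Then $\mathbf E\,Y\le\mathrm{hi}_j(y_e)$, and $Y$ is either 0 or at least $U_j/\varepsilon$. Install $\lceil Y/(\kappa_0U_j)\rceil\le(1+\varepsilon\kappa_0)Y/(\kappa_0U_j)$ further copies of $j$. The expected weight on $e$ is at most $(1+\varepsilon\kappa_0)F(y_e)$. Since demands do not exceed sizes, the lemma follows. □

### 4.4 Few cable types and small demands

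The dynamic program works with polynomially bounded numbers, so the demands must be rounded. Lemma 3.1 tolerates the resulting error except on bridges. We choose the low-order digits of the rounded demands at random, so that a flow value identifies any set of sources from a fixed family of polynomial size. Bridges that cut off such a set are priced exactly. Most other bridges can be put on cycles cheaply.

**Lemma 4.6** *In the setting of Lemma 4.5, suppose that every capacity in the catalog is at least $7d_{\max}$. Then one can find in polynomial time a feasible solution over the catalog of expected cost at most $(3/2+O(\varepsilon))p(R^*)$.*

**Proof:** Let $T$ be a minimum spanning tree of the terminals, and let $k=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. Let $\mathcal X$ be the family of nonempty sets of sources that are joined to the remaining terminals by at most $k$ edges of $T$. Those edges determine the set, so $|\mathcal X|\le(n+1)^k$.

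*Rounded demands.* Put $H=(n+1)^k/\varepsilon$, $\Delta=d_{\max}/12$ and $\beta=\Delta/(nH)$. Let
$$d'_s=\beta\bigl(\lfloor d_s/\beta\rfloor+\zeta_s\bigr),$$
where the $\zeta_s$ are independent and uniform in $\{1,\dots,H\}$. Then $0<d'_s-d_s\le\Delta/n$, and the integers $d'_s/\beta$ are at most $13nH$. We use these integers as the supplies of a single commodity.

Put $F(0)=0$, and for $v\ne0$ define
$$F(v)=p\Bigl(\max\bigl(\{\Delta,\ |v|\beta-\Delta\}\cup\{d(X):X\in\mathcal X,\ d'(X)=|v|\beta\}\bigr)\Bigr).$$
The argument of $p$ is positive and within $\Delta$ of $|v|\beta$. Since $\Delta$ is below every capacity, $p(\Delta)\le p(x)$ and $p(x+\Delta)\le2p(x)$ for all $x>0$. Thus $F(v)$ is within a factor 2 of $p(|v|\beta)$, and $F$ is tame.

*Cost of the reference.* Send the demands $d'$ along $R^*$. Consider an edge used by the nonempty set $S$ of sources. Let $x=d(S)$, and let $v\beta$ be the net flow on the edge. Since $|v|\beta\le x+\Delta$, we always have $F(v)\le2p(x)$. Moreover, $F(v)\le p(x)$ unless some $X\in\mathcal X$ with $d(X)>x$ satisfies $d'(X)=|v|\beta$.

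A set $X$ with $d(X)>x$ contains a source $s\notin S$, and $v$ does not depend on $\zeta_s$. So the equation holds for this $X$ with probability at most $1/H$. By the union bound, $\mathbf E\,F(v)\le(1+\varepsilon)p(x)$.

Proposition 4.4 therefore gives a flow that ships $d'$ and has expected $F$-cost at most $(1+O(\varepsilon))p(R^*)$. Write $y$ for this flow, measured in the original units of demand. Delete its zero edges and the components that do not contain $t$. The remaining network is connected and contains all sources.

*Cables.* On each edge, install the cables that attain its $F$-value. The resulting capacity $b_e$ satisfies
$$b_e\ge|y_e|-\Delta,\qquad\text{and}\qquad b_e\ge d(X)\ \text{ whenever }X\in\mathcal X\text{ and }d'(X)=|y_e|.\tag{8}$$
Subtract from $y$ a flow that ships $d'-d$ along a spanning tree of the network. The result $y^0$ ships the true demands, and $|y^0_e|\le b_e+2\Delta=b_e+d_{\max}/6$.

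*Bridges.* Add each edge of $T$ independently with probability $\varepsilon$, with zero flow and one copy of the cable of least weight. The used edges of $R^*$ connect the terminals, so their total length is at least half that of $T$. Hence the additions have expected cost at most $2\varepsilon\,p(R^*)$. No added edge is a bridge.

Let $e$ be a bridge before the additions, and let $X$ be the set of sources that it separates from $t$. Then $|y_e|=d'(X)$ and $|y^0_e|=d(X)$. If $X\in\mathcal X$, then $|y^0_e|\le b_e$ by (8). Otherwise more than $k$ edges of $T$ join the two sides of $e$, so $e$ remains a bridge with probability at most $(1-\varepsilon)^k\le\varepsilon$. If it does, double its cables. This raises the expected cost by a factor of at most $1+\varepsilon$.

The flow $y^0$ now satisfies the hypotheses of Lemma 3.1. As in Theorem 3.2, we obtain a feasible solution at no more than $3/2$ times the current cost. □

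### 4.5 The performance ratio

**Proof of Theorem 4.1:** By Lemma 4.2, it suffices to treat one $N$-rounded group and to compare with its reference routing $R^*$. Form the instances $I_i$, each with at most $L+2$ cables. Instances without sources need no solution. By Lemma 3.4 and Theorem 3.6(i),
$$\mathbf E\sum_ip_i(R^*)\le(1+O(\varepsilon))f(R^*).\tag{9}$$

(a) Solve every $I_i$ by Lemma 4.5. Join the solutions by Theorem 3.6(ii), with $\kappa=(1+\varepsilon)^2+3\varepsilon\le2$. By (9), the expected cost is at most $(1+O(\varepsilon))f(R^*)$. Doubling all cables makes the solution feasible.

(b) Every capacity in the catalog of $I_0$ is at least $u_1\ge7d_{\max}$. So Lemma 4.6 solves $I_0$ feasibly at expected cost at most $(3/2+O(\varepsilon))p_0(R^*)$.

For $i\ge1$, all demands are at most $u_1\le A_i$, so Theorem 3.6(ii) allows us to divide them in $I_i$. Round each demand down to a multiple of $\beta=\lceil\varepsilon d_{\max}/(nN)\rceil$. Apply Proposition 4.4 to the rounded demands, in units of $\beta$, with the tame function $F(v)=p_i(|v|\beta)$. This ships them within the installed capacities at expected cost at most $(1+O(\varepsilon))p_i(R^*)$.

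Each remainder is an integer below $\varepsilon d_{\max}/(nN)$. Send it straight to $t$ on rented cables. Since $h_i$ and $h_{i+1}$ are linear on $[0,d_{\max}]$, the total cost of doing so is at most
$$\sqrt2\,\varepsilon\cdot32\bigl(h_i(d_{\max})+h_{i+1}(d_{\max})\bigr)\le\sqrt2\,\varepsilon\,p_i(d_{\max})\le\sqrt2\,\varepsilon\,p_i(R^*).$$
The first inequality holds because every cable of $I_i$ pays its surcharge and $h_i+h_{i+1}$ is subadditive.

Theorem 3.6(ii) with $\kappa=1$, together with (9), now gives a feasible indivisible solution of expected cost at most $(3/2+O(\varepsilon))f(R^*)$.

In both parts there are polynomially many groups and instances $I_i$, the bound $N$ is polynomial in $n$, and $L$ depends only on $\varepsilon$. So the running time is polynomial. Rescaling $\varepsilon$ completes the proof. □

## 5 Open problems

For arbitrary demands without overload, the best achievable ratio lies between $3/2$ and $2+\varepsilon$. Our rounding does not cover this case. A large demand can fill a cable almost completely, and the space that remains may be essential for small demands yet too small for the perturbation of Lemma 3.1.

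The reduction in Theorem 2.1 uses exponentially large numbers. It leaves open whether there is an approximation scheme without overload when the indivisible demands are polynomially bounded.

Finally, the count of patterns in Proposition 4.4 relies on separators being segments. A polynomial running time in higher dimensions would need another argument.
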